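# Optimal Inapproximability of Learning Halfspaces from Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a halfspace when examples arrive in small bags and only the number of positive examples in each bag is revealed. If some halfspace agrees with all the counts and the bags have at most three points, a constant fraction of the bags can be satisfied in polynomial time. For bags of size $q\ge4$, the best published hardness result only excludes fractions above $1/q$. We show that four points per bag already make the problem essentially as hard as it can be. For every $\delta>0$, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds a halfspace satisfying $M^\delta$ out of $M$ consistent bags, even when every bag has four points and exactly one of them is positive. One bag can always be satisfied, so the exponent is optimal. Further, no polynomial-time learner attains inverse-polynomial accuracy on bags, even if it may output a Boolean combination of polynomially many halfspaces. The proof rests on a recursive amplification that preserves perfect completeness, in which each level roughly squares the dimension and cubes the soundness error.

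## 1 Introduction

In many applications of supervised learning, labels are released only in aggregate, because individual labels are private or expensive to record. This is the setting of *learning from label proportions* (Quadrianto et al., 2009; Yu et al., 2014). The learner sees bags of feature vectors together with the number of positive labels in each bag, and must produce a classifier for individual vectors. A classifier satisfies a bag if it reproduces that number. For halfspaces and bags of size one, linear programming satisfies every bag whenever this is possible. We ask how much of this guarantee survives when the bags are slightly larger.

The computational study of this question was begun by Saket (2021). For consistent bags of size at most two, he gives an algorithm that satisfies a $2/5$ fraction, and proves that exceeding $1/2$ by a constant is NP-hard. Saket (2022) obtains a $1/12$ fraction for bags of size at most three. He also proves hardness beyond $4/9$ for size two and beyond $1/q$ for size $q$, even for functions of constantly many halfspaces. For $q\ge4$, his algorithm only meets a weaker notion of satisfaction. Later work treats disjunctions and parities (Guruswami and Saket, 2023) and random bags of Gaussian points (Brahmbhatt et al., 2023). These results leave open whether any nontrivial fraction of worst-case bags of size four can be satisfied, be it constant or inverse-polynomial.

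Much stronger hardness is known for the related problem of satisfying as many real linear equations as possible (Amaldi and Kann, 1995; Arora et al., 1997; Feige and Reichman, 2006). Writing an equation as two nearly opposite inequalities connects that problem to learning halfspaces with noise (Guruswami and Raghavendra, 2009). However, those reductions need unsatisfiable instances, since Gaussian elimination solves the satisfiable ones. Our bags must be exactly consistent. We therefore work with *pairs* of equations, where the intended solution satisfies one equation of every pair.

The main difficulty is to make the soundness error smaller than every inverse power of the dimension. Ordinary tensoring does not do this, as it squares both the error and the dimension. We use instead a quadratic Boolean function on four bits due to Ambainis (2006). Its $j$-th iterate has degree $2^j$, yet $3^j$ inputs must be fixed to make it constant (O'Donnell et al., 2014). Nisan and Wigderson (1995) used a gap of a similar kind to separate log-rank from communication complexity. We prove that the gap persists for the signed linear functionals that arise in our reduction. The contributions of the paper are as follows.

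- In Section 3, we construct linear systems whose variables are grouped into blocks. Either some solution has one nonzero entry in every block, or every real solution has many nonzero entries in all but a polynomially small fraction of the tested blocks.
- Section 4 contains the amplification theorem. Starting from such a system of size $N^{O(1)}$, it achieves error $N^{-3^j}$ in dimension $N^{O(j2^j)}$.
- Section 5 proves the main result. For every $q\ge4$ and every constant $C$, given $M\ge d^C$ bags of size $q$ in $\mathbb R^d$, it is NP-hard under randomized reductions to decide whether a halfspace satisfies all of them or no halfspace satisfies more than $7d^2$. We deduce the optimal inapproximability factor $M^{1-\delta}$ and the impossibility of weak learning by threshold networks.

## 2 Problem Specification

A *halfspace* on $\mathbb R^d$ is a function $x\mapsto \mathbf 1[\langle w,x\rangle+b>0]$. A *bag* of size $q$ is a list of $q$ points of $\mathbb Q^d$ together with a count $t\in\{0,\dots,q\}$. A classifier *satisfies* the bag if it gives label 1 to exactly $t$ of the points. A collection of bags is *consistent* if one halfspace satisfies all of them. The size $q$ is a fixed constant.

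We also allow more general hypotheses. A *threshold network of width $k$* consists of $k$ halfspaces followed by an arbitrary Boolean circuit that sees only their outputs. Throughout, $\log$ has base two and $[n]=\{1,\dots,n\}$.

Twice we need to replace a distribution over constraints by a finite sample. A *test* on $\mathbb R^n$ consists of affine functions $\varphi_1,\dots,\varphi_m$ and a family of subsets of $[m]$. A point $y$ *passes* if the family contains a set $I$ with $\varphi_i(y)=0$ for all $i\in I$. The following lemma is a sample compression argument in the sense of Floyd and Warmuth (1995).

**Lemma 1.** *Let $\mathcal Y\subseteq\mathbb R^n$ be an affine subspace. Suppose that each fixed $y\in\mathcal Y$ passes a random test with $m$ functions with probability at most $\varepsilon$. Draw $T$ independent tests. With probability at least $1-(mT+1)^n\exp(-\varepsilon T/3)$, no point of $\mathcal Y$ passes more than $n+2\varepsilon T$ of them.*

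*Proof.* Index the sampled functions by $[T]\times[m]$. For a set $S$ of at most $n$ indices, let $y_S$ be the point of least norm in $\mathcal Y$ at which these functions vanish, if there is one. It depends on at most $n$ tests. Conditionally on these, the Chernoff bound shows that $y_S$ passes more than $2\varepsilon T$ of the other tests with probability at most $\exp(-\varepsilon T/3)$. There are at most $(mT+1)^n$ sets $S$. Hence, with the stated probability, no $y_S$ passes more than $n+2\varepsilon T$ tests.

Now take any $y\in\mathcal Y$. The sampled functions that vanish at $y$ cut out a nonempty affine subspace of $\mathcal Y$, and some set $S$ of at most $n$ of them cuts out the same subspace. Every sampled function that vanishes at $y$ then vanishes at $y_S$. Thus $y_S$ passes every test that $y$ passes. ∎

## 3 Diffuse Linear Systems

A *block system* has a finite set of blocks $a$, each with a finite label set $\Sigma_a$ and real variables $y_a=(y_{a,\sigma}:\sigma\in\Sigma_a)$. Its constraints are affine equations with coefficients in $\{0,\pm1\}$, and they always include $\sum_\sigma y_{a,\sigma}=1$ for each block. The system also specifies a distribution $\mu$ on blocks.

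A solution is *integral* if all its entries are 0 or 1. The system is *$(K,\beta)$-diffuse* if every real solution satisfies
$$\Pr_{a\sim\mu}\big[\,|\operatorname{supp}y_a|<K\,\big]\le\beta .$$

We obtain such systems from label cover. An instance is a bipartite graph with a distribution on edges and an alphabet $\Sigma$. Each edge $(u,v)$ carries a possibly partial map $\pi:\Sigma\to\Sigma$, and a labeling of the vertices satisfies the edge if $\pi$ sends the label of $u$ to the label of $v$. The value is the largest probability, over labelings, of satisfying a random edge.

**Theorem 2 (Dinur and Steurer, 2014, Corollary 1.4).** *For every constant $c>0$, given a label cover instance of size $n$ with alphabet size at most $n$, it is NP-hard to decide whether its value is $1$ or at most $(\log n)^{-c}$.*

The error in Theorem 2 is only polylogarithmically small. We lower it by a randomized product, in the manner of Berman and Schnitger (1992). To keep the product of polynomial size, we first shrink the alphabet. For $y\in\mathbb R^\Sigma$ and $\psi:\Sigma\to[8K]$, define $\psi_*y\in\mathbb R^{8K}$ by $(\psi_*y)_c=\sum_{\sigma:\psi(\sigma)=c}y_\sigma$.

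**Lemma 3.** *If $|\operatorname{supp}y|\ge4K^2$ and $\psi$ is uniformly random, then*
$$\Pr\big[\,|\operatorname{supp}\psi_*y|<K\,\big]\le5K\exp(-K/2).$$

*Proof.* Group the $8K$ buckets into $4K$ pairs. Generate $\psi$ by sending each label first to a pair and then to a bucket of that pair. Some pair receives no element of $\operatorname{supp}y$ with probability at most $4K\exp(-K)$.

Condition on a first stage in which every pair receives such an element. Moving this element between the two buckets changes the sum in the first bucket. That sum is therefore nonzero with probability at least $1/2$, independently across pairs. By Hoeffding's inequality, fewer than $K$ of these $4K$ sums are nonzero with probability at most $\exp(-K/2)$. ∎

In what follows, $N$ is assumed to exceed a suitable constant, since smaller instances can be decided directly.

**Theorem 4.** *Fix an integer $A\ge2$. A randomized polynomial-time algorithm maps a 3SAT formula to a polynomially bounded integer $N$ and a block system with fewer than $N^7$ variables, such that the following holds with $K=\lceil(\log N)^A\rceil$.*

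1. *If the formula is satisfiable, the system has an integral solution.*
2. *Otherwise, with probability at least $0.9$, the system is $(K,3/N^2)$-diffuse.*

*Proof.* Apply Theorem 2 with $c=3A+2$ and let $N=n^2$. There are at most $N$ vertex–label pairs, and an unsatisfiable formula gives value at most $s=(\log N)^{-(3A+1)}$.

Following Arora et al. (1997), create a block for each vertex. For every edge $(u,v)$ with map $\pi$ and every label $\tau$, impose
$$\sum_{\sigma\in\pi^{-1}(\tau)}y_{u,\sigma}=y_{v,\tau}. \tag{1}$$
Let $\mathcal Y$ be the set of real solutions of this first system.

Let $\nu$ be the least integer with $(8K)^\nu\ge N^2$. A random test consists of independent pairs $(u_1,\psi_1),\dots,(u_\nu,\psi_\nu)$, where $u_i$ is the first endpoint of a random edge and $\psi_i:\Sigma\to[8K]$ is uniform. A point $y$ passes if all $\nu$ vectors $(\psi_i)_*y_{u_i}$ have fewer than $K$ nonzero entries. This is a test in the sense of Section 2, with $8K\nu$ functions.

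Draw $N^4$ tests. For each one, add a block with label set $[8K]^\nu$, and require for every $i\in[\nu]$ that its $i$-th marginal equal $(\psi_i)_*y_{u_i}$. Let $\mu$ be uniform on the new blocks. There are at most $N+8KN^6<N^7$ variables. A labeling of value 1 gives an integral solution, in which each new block selects the tuple of hashed labels. This proves the first claim.

For the second claim, fix $y\in\mathcal Y$. Give each right vertex $v$ a label $\tau$ with $y_{v,\tau}\ne0$, which exists because the block sums to one. Give each left vertex $u$ a uniformly random label from $\operatorname{supp}y_u$. By (1), an edge $(u,v)$ is satisfied with probability at least $1/|\operatorname{supp}y_u|$. Hence a random edge has $|\operatorname{supp}y_u|<4K^2$ with probability at most $4K^2s$. Together with Lemma 3, this gives
$$\Pr_{u,\psi}\big[\,|\operatorname{supp}\psi_*y_u|<K\,\big]\le4K^2s+5K\exp(-K/2)\le\frac1{8K}.$$
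Thus $y$ passes a random test with probability at most $(8K)^{-\nu}\le N^{-2}$.

By Lemma 1, except with probability $(8K\nu N^4+1)^N\exp(-N^2/3)\le0.1$, no $y\in\mathcal Y$ passes more than $3N^2$ of the $N^4$ tests. Finally, a block has at least as many nonzero entries as each of its marginals. In any solution, a new block can therefore have fewer than $K$ nonzero entries only if its test is passed. ∎

The error is now polynomially small, but it is still larger than the reciprocal of the number of variables. The next section reverses this relation.

## 4 Soundness Amplification

Fix a block system from Theorem 4 and a number of levels $J\ge1$. For $j\ge0$, put
$$E_j=(j+1)2^j,\qquad \beta_j=\frac{N^{-3^j}}{3\sqrt K}.$$
Then $E_{j+1}=2E_j+2^{j+1}$ and $\beta_{j+1}=9K\beta_j^3$.

**Parameter Assumption.** *The number of levels satisfies $3^{J+1}\log N\le K$.*

For large $N$, this assumption gives
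$$\frac3{N^2}\le\beta_0\qquad\text{and}\qquad 2\cdot4^j\,2^{-K}\le\beta_j^2\quad(0\le j\le J). \tag{2}$$
The first inequality says that $N\ge9\sqrt K$. The second follows from $18K\,4^jN^{2\cdot3^j}\le18K^3\,2^{2K/3}\le2^K$.

### 4.1 Designs

Let $\Omega=\prod_a\Sigma_a$ be the set of ways to choose one label in each block. Let $\mathcal A_r$ be the span of the real functions on $\Omega$ that depend on at most $r$ blocks, so that $\mathcal A_r\cdot\mathcal A_{r'}\subseteq\mathcal A_{r+r'}$. We identify the variable $y_{a,\sigma}$ with the function $z\mapsto\mathbf 1[z_a=\sigma]$. Each equation $g(y)=0$ of the system then defines a function $g\in\mathcal A_1$.

For $r\ge1$, a linear functional $L:\mathcal A_r\to\mathbb R$ is *feasible* if $L(gp)=0$ for every equation $g$ and every $p\in\mathcal A_{r-1}$. It is a *design of degree $r$* if in addition $L(1)\ne0$. The term comes from Nullstellensatz proof complexity (Buss, 1998). No positivity is required. We use four facts that follow directly from the definition.

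- Evaluation at an integral solution is a design of every degree.
- A design restricts to a design of every smaller positive degree.
- If $L$ is a design, the numbers $L(y_{a,\sigma})/L(1)$ form a real solution of the system.
- Suppose that $L$ is a design of degree $r$, that $h\in\mathcal A_{r'}$ with $r'<r$, and that $L(h)\ne0$. Then $hL:p\mapsto L(hp)$ is a design of degree $r-r'$.

We say that $L$ *detects* a set $X\subseteq\Omega$ *in degree $r$* if some $h\in\mathcal A_r$ vanishes outside $X$ and has $L(h)\ne0$. We call $h$ a *witness*. Detection takes the place of having positive probability, and passing from $L$ to $hL$ takes the place of conditioning.

### 4.2 Random Formulas

The function of Ambainis is the map $\Phi:\{\pm1\}^4\to\{\pm1\}$ given by
$$\Phi(x)=x_1\frac{x_2-x_4}2+x_3\frac{x_2+x_4}2=x_2\frac{x_1+x_3}2+x_4\frac{x_3-x_1}2. \tag{3}$$
An input is *pivotal* if flipping it flips the output. By (3), input 1 is pivotal exactly when $x_2\ne x_4$, and input 3 exactly when $x_2=x_4$. Likewise, input 4 is pivotal exactly when $x_1\ne x_3$, and input 2 exactly when $x_1=x_3$.

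A *random formula of level $0$* is $F(z)=f(z_a)$, where $a\sim\mu$ and $f:\Sigma_a\to\{\pm1\}$ is uniformly random. A *random formula of level $j+1$* is $\Phi(F_1,F_2,F_3,F_4)$, where the four subformulas are independent and of level $j$. A formula of level $j$ takes values in $\{\pm1\}$ and lies in $\mathcal A_{2^j}$. It has $4^j$ leaves $i$, each with a block $a_i$ and a sign function $f_i$. Different leaves have independent sign functions even if their blocks coincide.

For a leaf $i$, let $\Delta_i=(F^+-F^-)/2$, where $F^\pm$ is the formula with that leaf replaced by $\pm1$. Then $\Delta_i\in\mathcal A_{2^j}$ takes values in $\{0,\pm1\}$ and does not depend on $f_i$. The leaf is pivotal at $z$ exactly when $\Delta_i(z)\ne0$, and at such points
$$F(z)\,\Delta_i(z)=f_i(z_{a_i}). \tag{4}$$

A formula of level $j$ is *wide for $L$ at leaf $i$* if, for at least $K$ labels $\sigma\in\Sigma_{a_i}$, the functional $L$ detects
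$$\{z:\ z_{a_i}=\sigma,\ \Delta_i(z)\ne0\}$$
in degree $E_j$. The formula is *wide for $L$* if this holds at some leaf, and *narrow* otherwise. Wideness at leaf $i$ does not depend on $f_i$, so it leaves $K$ independent random signs at our disposal.

**Lemma 5.** *Let $r=E_j+2^{j+1}$. Fix a linear functional $L$ on $\mathcal A_r$ and a function $G\in\mathcal A_{2^j}$. For a random formula $F$ of level $j$,*
$$\Pr\big[F\text{ is wide for }L,\text{ and }L\text{ does not detect }\{F\ne G\}\text{ in degree }r\big]\le4^j2^{-K}.$$

*Proof.* Fix a leaf $i$ and condition on everything except $f_i$. If $F$ is wide at $i$, choose witnesses $h_\sigma\in\mathcal A_{E_j}$ for $K$ distinct labels $\sigma$. By (4),
$$p_\sigma:=(F-G)\Delta_ih_\sigma=f_i(\sigma)h_\sigma-G\Delta_ih_\sigma .$$
This function lies in $\mathcal A_r$ and vanishes outside $\{F\ne G\}$. Moreover,
$$L(p_\sigma)=f_i(\sigma)L(h_\sigma)-L(G\Delta_ih_\sigma).$$
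The last term does not depend on $f_i$, and $L(h_\sigma)\ne0$. So at most one value of $f_i(\sigma)$ gives $L(p_\sigma)=0$, and all $K$ numbers $L(p_\sigma)$ vanish with probability at most $2^{-K}$. A union bound over the leaves finishes the proof. ∎

### 4.3 The Cubic Recursion

We now show that each level cubes the probability of being narrow. If one subformula is wide, the whole formula can be narrow only through an unlikely event involving its two neighbors and a further unlikely event involving the opposite subformula.

**Theorem 6.** *Suppose that the system is $(K,3/N^2)$-diffuse and that the Parameter Assumption holds. For $0\le j\le J$ and every design $L$ of degree $E_j$, a random formula of level $j$ is narrow for $L$ with probability at most $\beta_j$.*

*Proof.* We use induction on $j$. At level 0 the only leaf is always pivotal, and $y_{a,\sigma}$ is a witness whenever $L(y_{a,\sigma})\ne0$. Apply diffuseness to the solution $L(y_{a,\sigma})/L(1)$. The formula is narrow with probability at most $3/N^2\le\beta_0$.

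Assume the claim for some $j<J$. Let $L$ be a design of degree $E_{j+1}$, and let $F=\Phi(F_1,F_2,F_3,F_4)$. Put $r=E_j+2^{j+1}$, so that $E_{j+1}=E_j+r$. We will show that
$$\Pr[F_1\text{ is wide for }L\text{ and }F\text{ is narrow for }L]\le2K\beta_j^3. \tag{5}$$

Condition on a formula $F_1$ that is wide at a leaf $i$. Choose witnesses $h_1,\dots,h_K\in\mathcal A_{E_j}$ for $K$ distinct labels. Each $L_t=h_tL$ is a design of degree $r$, and it does not depend on $F_2,F_3,F_4$. Let
$$X=\{z:F_2(z)\ne F_4(z)\}.$$
Input 1 of the top gate is pivotal on $X$, and input 3 is pivotal on its complement.

**Case 1: every $L_t$ detects $X$ in degree $r$.** Let $h_t'$ be the corresponding witnesses. Then $h_th_t'\in\mathcal A_{E_{j+1}}$ and $L(h_th_t')=L_t(h_t')\ne0$. Wherever $h_th_t'$ is nonzero, block $a_i$ has the $t$-th chosen label, leaf $i$ is pivotal for $F_1$, and input 1 is pivotal for the top gate. Hence $F$ is wide at leaf $i$.

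**Case 2: some $L_t$ does not detect $X$ in degree $r$.** We first bound the probability of this case. For fixed $t$, the independent formulas $F_2$ and $F_4$ are both narrow for $L_t$ with probability at most $\beta_j^2$. Apply Lemma 5 to $F_2$ with $G=F_4$ held fixed, and then to $F_4$ with $G=F_2$ held fixed. Using (2), we obtain
$$\Pr[L_t\text{ does not detect }X\text{ in degree }r]\le\beta_j^2+2\cdot4^j2^{-K}\le2\beta_j^2 .$$
Thus Case 2 has probability at most $2K\beta_j^2$.

Now condition also on formulas $F_2,F_4$ for which Case 2 occurs, and take the first such $t$. The indicator $\mathbf 1_X=(1-F_2F_4)/2$ lies in $\mathcal A_{2^{j+1}}$ and vanishes outside $X$, so $L_t(\mathbf 1_X)=0$. Consequently,
$$h=(1-\mathbf 1_X)h_t\in\mathcal A_r\qquad\text{satisfies}\qquad L(h)=L(h_t)\ne0 .$$
Therefore $hL$ is a design of degree $E_j$, and it does not depend on $F_3$. By the induction hypothesis, $F_3$ is narrow for $hL$ with probability at most $\beta_j$.

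Suppose instead that $F_3$ is wide for $hL$ at a leaf $i'$, with witnesses $h_\sigma''\in\mathcal A_{E_j}$. Then $hh_\sigma''\in\mathcal A_{E_{j+1}}$ and $L(hh''_\sigma)\ne0$. Wherever $hh''_\sigma$ is nonzero, block $a_{i'}$ has label $\sigma$, leaf $i'$ is pivotal for $F_3$, and input 3 is pivotal for the top gate. Hence $F$ is wide for $L$ at $i'$. This proves (5).

The same bound holds with any other subformula in place of $F_1$. For $F_2$, $F_3$ and $F_4$, take $X$ to be $\{F_1\ne-F_3\}$, $\{F_2\ne-F_4\}$ and $\{F_1\ne F_3\}$, respectively. In each case the given input is pivotal on $X$, the remaining input is pivotal off $X$, and $\mathbf 1_X\in\mathcal A_{2^{j+1}}$. A minus sign is absorbed into $G$ in Lemma 5.

Finally, all four subformulas are narrow for $L$ with probability at most $\beta_j^4$. Therefore
$$\Pr[F\text{ is narrow for }L]\le\beta_j^4+8K\beta_j^3\le9K\beta_j^3=\beta_{j+1}.\qquad∎$$

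**Corollary 7.** *Under the hypotheses of Theorem 6, let $L$ be a design of degree $r=(J+3)2^J$, and let $F$ be a random formula of level $J$. With probability at least $1-N^{-3^J}$, the design detects both $\{F=1\}$ and $\{F=-1\}$ in degree $r$.*

*Proof.* Combine Theorem 6 with Lemma 5 for the constant functions $G=\pm1$. By (2), the failure probability is at most $\beta_J+\beta_J^2\le N^{-3^J}$. ∎

Evaluation at an integral solution detects exactly one of these two sets. In a diffuse system, each design almost always detects both. We next turn this difference into bags.

## 5 Hardness of Learning

We keep the Parameter Assumption and set
$$D=(J+4)2^J,\qquad d=N^{7D},\qquad R=N^{3^J},\qquad M=d^2R. \tag{6}$$

### 5.1 Pairs of Equations

Set aside one label in each block. The products of at most $r$ indicators of the other labels, taken from distinct blocks, form a basis of $\mathcal A_r$. This basis contains the constant 1, consists of $\{0,1\}$-valued functions, and has at most $N^{7r}$ elements. By inclusion–exclusion, each coefficient of a function in $\mathcal A_r$ is a signed sum of at most $2^r$ of its values.

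Draw a random formula $F$ of level $J$. Independently, let $\rho\in\mathcal A_{(J+3)2^J}$ have coefficients drawn independently and uniformly from $[R]$. Define $P,Q\in\mathcal A_D$ by
$$P=\frac{1+F}2\,\rho,\qquad Q=\frac{1-F}2\,\rho .$$

**Lemma 8.** *At every $z\in\Omega$, one of $P(z),Q(z)$ is zero and the other is at least $1$. If the system is $(K,3/N^2)$-diffuse, then for every design $L$ of degree $D$ and every $b\in\mathbb R$,*
$$\Pr[L(P)=b\ \text{ or }\ L(Q)=b]\le3/R .$$

*Proof.* The first claim holds because $\rho\ge1$ everywhere. For the second, condition on a formula $F$ for which the conclusion of Corollary 7 holds. This excludes probability at most $1/R$.

A witness $h$ for $\{F=1\}$ satisfies $L(\frac{1+F}2h)=L(h)\ne0$. Thus $\rho\mapsto L(P)$ is a nonzero linear form. After fixing all coefficients of $\rho$ except one on which this form depends, we see that $L(P)=b$ with probability at most $1/R$. The same holds for $Q$. ∎

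A halfspace can only enforce an equation approximately. The following standard fact shows that a small enough error does not matter.

**Lemma 9.** *Consider finitely many linear equations in $n$ unknowns, with integer right-hand sides and integer coefficients of absolute value at most $B$, where $B\ge1$. If some point satisfies each equation with error less than $1/\big((n+1)(nB)^n\big)$, then the equations have an exact common solution.*

*Proof.* Otherwise, take a minimal unsolvable subsystem $Uy=v$ with $p$ equations. Its augmented rows are independent and $U$ has rank $p-1\le n$. By Cramer's rule, there is an integer vector $\lambda$ with entries at most $(nB)^n$ in absolute value such that $\lambda^TU=0$ and $\lambda^Tv\ne0$. At the approximate solution $y$, we get $1\le|\lambda^Tv|=|\lambda^T(v-Uy)|<1$, a contradiction. ∎

### 5.2 Construction of the Bags

Each bag will consist of two tight clusters, one for each equation of a pair. A classifier that labels exactly one point positive must cut through a cluster.

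**Theorem 10.** *Fix $q\ge4$ and $A\ge2$. Given a 3SAT formula, let $N$ be as in Theorem 4, let $J$ satisfy the Parameter Assumption, and define $d,M$ by (6). A randomized algorithm, running in time polynomial in $M$ and the length of the formula, outputs $M$ bags in $\mathbb Q^d$, each of size $q$ and count one, with the following properties.*

1. *If the formula is satisfiable, the bags are consistent.*
2. *Otherwise, with probability at least $0.8$, for every $k$ every threshold network of width $k$ satisfies at most $7kd^2$ bags.*
3. *Each bag has description length at most $d^{c_0}$, where $c_0$ does not depend on $A$ or $J$.*

*Proof.* Build the block system of Theorem 4. Write functions in $\mathcal A_D$ as coefficient vectors in $\mathbb R^d$, padded with zeros, and represent functionals by the inner product. Let $W\subseteq\mathbb R^d$ be the orthogonal complement of the vectors $g\chi$, where $g$ is an equation and $\chi$ is a basis function of $\mathcal A_{D-1}$. Thus $W$ consists of the feasible functionals. Let $\Pi$ be the orthogonal projection onto $W$. For every $w\in\mathbb R^d$, the functional
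$$L_w(p)=\langle w,\Pi p\rangle$$
is feasible, and every feasible functional arises in this way. This device is known as folding (see Khot and Saket, 2011).

The functions $g\chi$, $P$ and $Q$ take integer values of absolute value at most $dR$. Their coefficients are therefore integers of absolute value at most $B=2^DdR$. Put
$$\eta=\frac1{q\,(d+2)\big((d+1)B\big)^{d+1}} .$$
Draw $M$ independent pairs $(P,Q)$. For each pair, output the bag of count one formed by the two clusters
$$\big(\Pi(-P-s\eta):\ s=-1,1,2,\dots,q-3\big)\qquad\text{and}\qquad\big(\Pi(-Q-s\eta):\ s=-1,1\big).$$
Here $s\eta$ denotes a constant function. The clusters have $q-2\ge2$ and $2$ points. The expansions of $P$ and $Q$, the rational matrix $\Pi$ and the number $\eta$ are computable in time polynomial in $d$. Since $\log B\le d$, their bit lengths are bounded by a fixed power of $d$. This gives the running time and the third claim.

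Suppose the formula is satisfiable. Let $z^*\in\Omega$ be an integral solution, and choose $w$ so that $L_w$ is evaluation at $z^*$. By Lemma 8, one cluster of each bag has values $-s\eta$, and the other has values at most $-1+\eta<0$. Exactly one value is positive, so the halfspace $(w,0)$ satisfies every bag.

Suppose the formula is unsatisfiable. With probability at least $0.9$ the system is diffuse, and we condition on such a system. Apply Lemma 1 to
$$\mathcal Y=\{(L,b)\in W\times\mathbb R:\ L(1)=1\}\subseteq\mathbb R^{d+1}$$
and the test "$L(P)=b$ or $L(Q)=b$". Lemma 8 allows $\varepsilon=3/R$, so that $\varepsilon M=3d^2$. Since $\log M=O(\log^2d)$, the failure probability $(2M+1)^{d+1}\exp(-d^2)$ is at most $0.1$. Outside this event,
$$\text{every }(L,b)\in\mathcal Y\text{ passes at most }d+1+6d^2\le7d^2\text{ of the }M\text{ tests.} \tag{7}$$

Say that a halfspace $(w,b)$ *cuts* a cluster if it is not constant on it. Its affine function takes the values $b-L_w(P)-s\eta L_w(1)$ on the cluster of $P$. If it cuts this cluster, then $L_w(1)\ne0$ and
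$$\left|\frac{L_w(P)}{L_w(1)}-\frac b{L_w(1)}\right|\le(q-3)\eta<q\eta .$$
The same holds for $Q$. So if any cluster is cut, the point $(L_w,b)/L_w(1)$ lies in $\mathcal Y$ and satisfies the equation of every cut cluster with error less than $q\eta$. Apply Lemma 9 to these equations together with those defining $\mathcal Y$. Some point of $\mathcal Y$ satisfies all of them exactly. By (7), each halfspace therefore cuts a cluster in at most $7d^2$ bags.

Finally, a network that satisfies a bag is not constant on the cluster containing the positive point. One of its $k$ halfspaces must cut that cluster. Hence the network satisfies at most $7kd^2$ bags. ∎

### 5.3 Consequences

By (6), we have $R=d^{\kappa_J}$, where
$$\kappa_J=\frac{3^J}{7(J+4)2^J}\longrightarrow\infty\qquad\text{as }J\to\infty. \tag{8}$$
For constant $J$, the Parameter Assumption holds with $A=2$ and the reduction takes polynomial time. The number of bags can thus exceed any fixed power of the dimension, while the bound in the unsatisfiable case stays quadratic in the dimension.

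**Corollary 11.** *Fix $q\ge4$ and $\delta>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm, given $M$ consistent bags of size $q$ and count one, finds with probability at least $2/3$ a halfspace that satisfies at least $M^\delta$ of them.*

*Proof.* By (8), choose a constant $J$ such that $M^\delta>7d^2$. Run the algorithm, within its time bound, on the output of Theorem 10. Accept if its halfspace satisfies more than $7d^2$ bags. A satisfiable formula is accepted with probability at least $2/3$, and an unsatisfiable one with probability at most $0.2$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ (Ko, 1982). ∎

A single bag of a consistent collection can be satisfied by solving a linear program for each of its labelings. The approximation factor $M$ is therefore trivial, and Corollary 11 shows that its exponent cannot be improved.

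The same instances rule out weak learning. A *$T$-weak learner* receives a number $s$ and independent bags from a distribution whose support is consistent and whose bags have description length at most $s$. It runs in time $T(s)$. With probability at least $2/3$, it outputs a threshold network that satisfies a fresh bag with probability at least $1/T(s)$.

**Corollary 12.** *Fix a bag size $q\ge4$.*

1. *Unless $\mathrm{NP}=\mathrm{RP}$, there is no $T$-weak learner for any polynomial $T$.*
2. *Unless NP has bounded-error randomized quasi-polynomial-time algorithms, there is no $T$-weak learner with $T(s)=2^{(\log s)^\theta}$ for any $1\le\theta<\log 3\approx1.585$.*

*Proof.* Run the learner for $T(s)$ steps, with $s=d^{c_0}$, on the uniform distribution over the bags of Theorem 10. Its output has width at most $T(s)$. For a satisfiable formula, it satisfies at least $M/T(s)$ bags with probability at least $2/3$. For an unsatisfiable formula, it satisfies at most $7T(s)d^2$ bags with probability at least $0.8$. Counting satisfied bags therefore decides 3SAT whenever $R>7T(s)^2$.

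For polynomial $T$, a large constant $J$ ensures this by (8). For the second claim, choose an integer $C$ with $C\log3>\theta(C+2)$. Take $J=\lfloor C\log\log N\rfloor$ and $A=2C+2$, so that the Parameter Assumption holds. For large $N$,
$$\log d\le(\log N)^{C+2}\qquad\text{and}\qquad\log R\ge(\log N)^{C\log3}.$$
Thus $R>7T(s)^2$, and the whole procedure takes quasi-polynomial time. ∎

The pairs of equations also apply to multiple instance regression (Ray and Page, 2001). There a bag has a real label, and an affine function *fits* the bag if it equals that label at some point of the bag.

**Corollary 13.** *Fix $\delta>0$. Suppose that $M$ regression bags of size two are all fitted by one affine function. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds, with probability at least $2/3$, an affine function that fits at least $M^\delta$ of them.*

*Proof.* For each pair $(P,Q)$, draw $c$ uniformly from $[R]$ and output the points $\Pi(P+c)$ and $\Pi(Q+c)$ with label $c$. Evaluation at an integral solution fits every bag. In general, $(w,b)$ fits the bag exactly when $L_w(P)+b$ or $L_w(Q)+b$ equals $c(1-L_w(1))$.

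If $L_w(1)\ne1$, this has probability at most $2/R$ over $c$. If $L_w(1)=1$ and the system is diffuse, it has probability at most $3/R$ by Lemma 8. For a diffuse system, Lemma 1 with $\mathcal Y=W\times\mathbb R$ then shows that, with probability at least $0.9$, no affine function fits more than $7d^2$ bags. We conclude as in Corollary 11. ∎

## 6 Conclusion

We have determined, up to a factor $M^{\delta}$ for every $\delta>0$, how many of $M$ consistent bags a halfspace can be efficiently made to satisfy when the bag size is at least four. Together with the algorithm of Saket (2022), this shows an abrupt transition. With three points per bag, a constant fraction is attainable. With four, even $M^\delta$ bags are out of reach unless $\mathrm{NP}=\mathrm{RP}$, and threshold networks of polynomial width cannot reach inverse-polynomial accuracy.

Several questions remain. Our reduction is randomized, and we do not know whether the assumption can be weakened to $\mathrm P\ne\mathrm{NP}$. The points within a cluster are exponentially close, so the result does not cover instances with an inverse-polynomial margin. Finally, we have not determined the best attainable accuracy as a function of the dimension. The exponent $\log3$ in Corollary 12 comes from the particular gate $\Phi$, and another gate may give a larger one.

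## References

E. Amaldi and V. Kann. The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science*, 147, 1995.

A. Ambainis. Polynomial degree vs. quantum query complexity. *Journal of Computer and System Sciences*, 72(2), 2006.

S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 54(2), 1997.

P. Berman and G. Schnitger. On the complexity of approximating the independent set problem. *Information and Computation*, 96(1), 1992.

A. Brahmbhatt, R. Saket, and A. Raghuveer. PAC learning linear thresholds from label proportions. In *NeurIPS*, 2023.

S. R. Buss. Lower bounds on Nullstellensatz proofs via designs. In *Proof Complexity and Feasible Arithmetics*. American Mathematical Society, 1998.

I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014. arXiv:1305.1979.

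U. Feige and D. Reichman. On the hardness of approximating Max-Satisfy. *Information Processing Letters*, 97(1), 2006.

S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 21(3), 1995.

V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM Journal on Computing*, 39(2), 2009.

V. Guruswami and R. Saket. Hardness of learning Boolean functions from label proportions. In *FSTTCS*, 2023. arXiv:2403.19401.

S. Khot and R. Saket. On the hardness of learning intersections of two halfspaces. *Journal of Computer and System Sciences*, 77(1), 2011.

K.-I. Ko. Some observations on the probabilistic algorithms and NP-hard problems. *Information Processing Letters*, 14(1), 1982.

N. Nisan and A. Wigderson. On rank vs. communication complexity. *Combinatorica*, 15(4), 1995.

R. O'Donnell, X. Sun, L.-Y. Tan, J. Wright, and Y. Zhao. A composition theorem for parity kill number. In *CCC*, 2014.

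N. Quadrianto, A. J. Smola, T. S. Caetano, and Q. V. Le. Estimating labels from label proportions. *Journal of Machine Learning Research*, 10, 2009.

S. Ray and D. Page. Multiple instance regression. In *ICML*, 2001.

R. Saket. Learnability of linear thresholds from label proportions. In *NeurIPS*, 2021.

R. Saket. Algorithms and hardness for learning linear thresholds from label proportions. In *NeurIPS*, 2022.

F. X. Yu, K. Choromanski, S. Kumar, T. Jebara, and S.-F. Chang. On learning from label proportions. arXiv:1402.5902, 2014.
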